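# Gradient Descent Provably Optimizes Smooth Neural Networks of Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently wide two-layer network trained by gradient descent fits any non-degenerate data set. In the standard scaling, however, the known guarantees need a width that is at least quadratic in the number $n$ of samples in the worst case. We show that for smooth activations a nearly linear width suffices, in every dimension and with no distributional assumption on the inputs. Let $\lambda_0$ be the least eigenvalue of the infinite-width Gram matrix. For band-limited activations, which approximate ReLU to any fixed accuracy, width $(n/\lambda_0)^{1+o(1)}$ gives linear convergence to zero loss for all bounded labels. For softplus, GELU and tanh the same holds with a Khatri–Rao eigenvalue in place of $\lambda_0$, and width $\tilde O(n/\lambda_0^2)$ suffices for random labels on arbitrary inputs. The exponent of $n$ is optimal.

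The proofs rest on an inequality that bounds all higher derivatives of the network by its Gram matrix. As a result, the Gram matrix is perturbed multiplicatively, and its large eigenvalues do not enter the width.

## 1 Introduction

Neural networks trained by first order methods fit real inputs even when the labels are random (Zhang et al., 2017). Du, Zhai, Póczos and Singh (2019) explained this for two-layer networks. If a Gram matrix $H^\infty$ has least eigenvalue $\lambda_0>0$ and the width is of order $n^6/\lambda_0^4$, then gradient descent reaches zero loss at a linear rate. Nothing else is assumed about the unit-norm inputs, so the theorem applies to real data. Its width is far from any used in practice, and the authors asked how far it can be reduced.

Yin Tat Lee conjectured that $n\,\mathrm{polylog}(n)$ is the answer, up to factors such as $1/\lambda_0$ (see Song and Yang, 2019). To our knowledge, the best bounds for general inputs in this scaling are quartic for ReLU and quadratic for smooth activations. We determine the exponent for smooth activations.

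We study the network and loss
$$f(W,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad L(W)=\frac12\sum_{i=1}^n\big(f(W,a,x_i)-y_i\big)^2 .$$
The weights $w_r(0)\sim N(0,I_d)$ are independent. The width $m$ is even and $a_r=(-1)^r$, so the signs are balanced as in Oymak and Soltanolkotabi (2020). The first layer is trained by
$$W(k+1)=W(k)-\eta\nabla L(W(k)).$$
Section 3.3 treats joint training of both layers. We prove the following for deterministic inputs.

1. For band-limited activations, width $(n/\lambda_0)^{1+o(1)}$ suffices for all bounded labels (Theorem 3.1).
2. For analytic activations such as softplus, width $(n/\lambda_q)^{1+o(1)}$ suffices for all bounded labels. Here $q\ge1$ is any fixed integer and $\lambda_q$ is the least eigenvalue of $((x_i^\top x_j)^q)_{ij}$ (Theorem 3.2).
3. For the same activations and random labels, width $\tilde O(n/\lambda_0^2)$ suffices. At width $\tilde O(n)\,\mathrm{poly}(1/\lambda_0)$ the trained network also agrees with its linearization at test points (Theorem 3.3).
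4. Width $n^{1-\epsilon}$ does not suffice, even when $\lambda_0$ is a constant (Theorem 3.4).

The bounds depend on the smoothing scale of the activation, so they do not cover ReLU itself.

**Analysis Technique Overview.** Earlier proofs bound the change of the Gram matrix in operator norm and compare it with $\lambda_0$. This loses a factor equal to the top eigenvalue, which can be of order $n$.

Our first step removes that loss. We show that the entire Taylor expansion of the neurons is dominated by $H^\infty$ in the semidefinite order. Every weight vector may then move a distance $1/\mathrm{polylog}(n)$, while the Gram matrix changes by only a small multiple of itself.

At nearly linear width, the usual path length bound shows that most neurons move less than this. The difficulty is that the remaining few might carry an entire eigendirection, and we rule this out in two ways. For arbitrary labels, hypercontractivity shows that every direction is spread over many neurons. For random labels, we show that no neuron moves far. We regard the whole trajectory as a function of the random signs, and bound the operator norm of its discrete Jacobian.

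**Notations.** The matrix $X$ has rows $x_i^\top$, and $G^{\odot k}$ is the entrywise $k$-th power of $G=XX^\top$. The prediction vector is $u$ and the residual is $e=y-u$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a linear map, and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, $C$ and $c$ are large and small absolute constants. For a failure probability $\delta\in(0,1)$ we put
$$\ell=\lceil\ln(20mn/(\lambda_0\delta))\rceil .$$

## 2 Comparison with Previous Results

**General Inputs.** For ReLU, Song and Yang (2019) improved the width of Du et al. to $\tilde O(n^4/\lambda_0^4)$. The closest work to ours is Oymak and Soltanolkotabi (2020), who need only two bounded derivatives of $\sigma$. Their width is of order $n\|X\|^2/\lambda^2$, where $\lambda$ is $\lambda_0$ or a Khatri–Rao eigenvalue $\lambda_q$. The factor $\|X\|^2$ is always at least $n/d$, and it is of order $n$ when the inputs have a common mean. We remove this factor.

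Song et al. (2021) obtain $\tilde O(n^{3/2})$ under further conditions on the data and the initialization. Bounds of the form $n\,\mathrm{poly}(R)$, as in Marreddy and Liu (2026), are not linear, because the distance $R$ travelled by the weights is of order at least $\sqrt n$ for random labels.

**Other Initializations.** If the initial output is cancelled and the output scale is increased, training becomes arbitrarily close to linear (Chizat et al., 2019). Munteanu et al. (2022) combine paired weights with such a rescaling to reach width $n^2/\lambda_0^2$ for ReLU. We keep independent weights and the scale $1/\sqrt m$.

**Random Inputs and the Initial Gram Matrix.** For random inputs, Nguyen (2021) and Polaczyk and Cyranka (2023) prove convergence at widths below $n^4$ but still superlinear. Daniely (2020) proves approximate memorization with nearly $n$ parameters. The initial Gram matrix is known to be well conditioned at nearly optimal sizes (Montanari and Zhong, 2022; Bombari et al., 2022; Banerjee et al., 2023). Our concern is to keep it so during training.

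**Techniques.** The dynamics of predictions come from Du et al. (2019) and Jacot et al. (2018). The path length argument is that of Oymak and Soltanolkotabi (2020), who also use Hermite expansions of the kernel. Song and Yang (2019) applied the matrix Chernoff bound to this problem. Lower bounds for empirical quadratic forms by truncation are due to Koltchinskii and Mendelson (2015) and Oliveira (2016). Agreement with the linearized model at large width was shown by Lee et al. (2019) and Arora et al. (2019).

## 3 Continuous Time Analysis

We begin with the gradient flow $\dot W=-\nabla L(W)$, under two standing assumptions.

**Assumption 3.1.** The inputs have unit norm, and the matrix
$$H^\infty_{ij}=x_i^\top x_j\,\mathbb E_{w\sim N(0,I)}\big[\sigma'(w^\top x_i)\sigma'(w^\top x_j)\big]$$
has least eigenvalue $\lambda_0>0$.

**Assumption 3.2.** There is $B\ge1$ such that $|\sigma^{(j+1)}(z)|\le j!\,B^j$ for all $j\ge0$ and $z\in\mathbb R$.

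By Cauchy's estimate, Assumption 3.2 holds if $\sigma'$ is holomorphic and bounded by one on the strip $|\mathrm{Im}\,z|<1/B$. This covers softplus and, after division by a constant, tanh, GELU and SiLU.

We call $\sigma$ *band-limited* if the stronger bound $|\sigma^{(j+1)}|\le B^j$ holds. By Bernstein's inequality, the convolution of ReLU with the density proportional to $(\sin(Bz/4)/z)^4$ is band-limited. It is convex and uniformly within $O(1/B)$ of ReLU.

Let $\mu_k$ be the coefficients of $\sigma'$ in the orthonormal Hermite basis. Then
$$H^\infty=\sum_{k\ge0}\mu_k^2\,G^{\odot(k+1)},\qquad \lambda_0\le1 .$$
If $\sigma$ is not affine, infinitely many $\mu_k$ are nonzero. In that case $\lambda_0>0$ whenever no two inputs are parallel.

**Theorem 3.1 (Arbitrary Labels).** Let the integer $K\ge0$ satisfy $\sum_{k>K}\mu_k^2\le10^{-4}\lambda_0/n$, and let $Y\ge1$. Suppose
$$m\ge C\,9^K B^2Y^2\ell^3\,\frac n{\lambda_0}.$$
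Then with probability at least $1-\delta$, for all $y$ with $\|y\|\le Y\sqrt n$ and all $t\ge0$,
$$\|e(t)\|^2\le \exp(-\lambda_0t)\,\|e(0)\|^2. \tag{1}$$

For a band-limited activation,
$$\mu_k^2=(\mathbb E\sigma^{(k+1)})^2/k!\le B^{2k}/k!.$$
So for every $\epsilon>0$ we may choose $K$ with $9^K\le C_{B,\epsilon}(n/\lambda_0)^\epsilon$. We obtain the conclusion of Du et al., under their hypotheses on the data, at width $(n/\lambda_0)^{1+o(1)}$.

The Hermite coefficients of softplus decay too slowly for this argument. The next two theorems cover such activations.

**Theorem 3.2 (Arbitrary Labels, General Activation).** Let $\sigma$ be non-affine. Fix an integer $q\ge1$ and $\epsilon>0$, and suppose $\lambda_q=\lambda_{\min}(G^{\odot q})>0$. There are $C',c'>0$, depending only on $\sigma,q,\epsilon$, with the following property. If $Y\ge1$ and
$$m\ge C'Y^2(n/\lambda_q)^{1+\epsilon}\ln(2n/\delta),$$
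then with probability at least $1-\delta$, for all $\|y\|\le Y\sqrt n$, inequality (1) holds with $c'\lambda_q(\lambda_q/n)^\epsilon$ in place of $\lambda_0$.

**Theorem 3.3 (Random and Noisy Labels).** Let $y=y^*+\xi$ with $y^*$ fixed. Assume the $\xi_i$ are symmetric, satisfy $|\xi_i|\le\nu$, and are independent of each other and of $W(0)$. Put
$$\Gamma^2=1+\nu^2/\lambda_0+y^{*\top}(H^\infty)^{-1}y^*,$$
and fix a unit vector $x$. If
$$m\ge CB^2\Gamma^2\ell^8\,\frac n{\lambda_0},$$
then with probability at least $1-\delta$, inequality (1) holds for all $t\ge0$ and
$$|f(W(\infty),a,x)-f^{\rm lin}(x)|\le CB\Gamma^2\ell^6\sqrt{\frac n{m\lambda_0}}. \tag{2}$$
Here $f^{\rm lin}$ is the limit of gradient flow on the model linearized at $W(0)$.

For random $\pm1$ labels the width is $\tilde O(B^2n/\lambda_0^2)$. The same holds for a target of bounded kernel norm observed with noise. Gaussian noise is covered by conditioning on a bound for $\max_i|\xi_i|$. The dependence on the smoothing scale $1/B$ is polynomial.

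No bound in terms of $n$ and $\lambda_0$ can have a smaller exponent of $n$.

**Theorem 3.4 (Lower Bound).** Let $\sigma$ be non-affine and $\epsilon\in(0,1)$. For all large $n$ there are inputs with $\lambda_0\ge c(\sigma,\epsilon)>0$ on which networks of width $m\le n^{1-\epsilon}$ fit only a Lebesgue null set of label vectors.

Theorem 3.2 is a local version of Theorem 3.1, and Theorem 3.4 is a parameter count. Both are proved in Appendix A.

### 3.1 Proof of Theorem 3.1

For $v\in\mathbb R^n$ put $F_v(w)=\sum_iv_i\sigma(w^\top x_i)$. The flow satisfies
$$\dot w_r=\frac{a_r}{\sqrt m}\nabla F_e(w_r),\qquad \dot e=-H(W)e,\qquad\text{where}\quad v^\top H(W)v=\frac1m\sum_r\|\nabla F_v(w_r)\|^2 .$$
We write $H=H(W(0))$. The first lemma is standard.

**Lemma 3.1.** Suppose $H(W)\succeq\frac\lambda2I$ whenever $\|W-W(t_0)\|_F\le3\|e(t_0)\|/\sqrt\lambda$. Then the flow stays in this ball after time $t_0$ and converges, and
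$$\|e(t)\|^2\le\exp(-\lambda(t-t_0))\|e(t_0)\|^2 .$$

*Proof.* Inside the ball, $\frac d{dt}\|e\|^2=-2\|\dot W\|_F^2$ and $\|\dot W\|_F\ge\sqrt{\lambda/2}\,\|e\|$. This gives the rate. It also gives $\frac d{dt}\|e\|\le-\sqrt{\lambda/2}\,\|\dot W\|_F$, so the path has length at most $\sqrt{2/\lambda}\,\|e(t_0)\|$ and cannot reach the boundary. ∎

Next we expand each neuron around its initial weight. Let
$$\rho=\frac1{8B\ell},\qquad \theta_r=\frac{w_r-w_r(0)}\rho,\qquad \mathcal T=\bigoplus_{j\ge0}(\mathbb R^d)^{\otimes(j+1)},$$
where the sum is a Hilbert direct sum. For $\|\theta\|\le1/2$ define linear maps $Q_r:\mathbb R^n\to\mathcal T$ and $V(\theta):\mathcal T\to\mathbb R^d$ by
$$Q_rv=\frac1{\sqrt m}\Big(\frac{\rho^j}{j!}\nabla^{j+1}F_v(w_r(0))\Big)_{j\ge0},\qquad V(\theta)z=\sum_{j\ge0}z_j[\theta^{\otimes j}].$$
Let $Q$ stack the maps $Q_r$. Assumption 3.2, Taylor's theorem and Cauchy–Schwarz give
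$$\frac{\nabla F_v(w_r)}{\sqrt m}=V(\theta_r)Q_rv,\qquad \|V(\theta)-V(0)\|\le2\|\theta\|,\qquad\|Q_r\|_F^2\le\frac{2n}m. \tag{3}$$

The following inequality says that the first derivative controls all the others. It underlies both of our main arguments.

**Lemma 3.2.** $\mathbb E\,Q^\top Q\preceq4H^\infty$.

*Proof.* We have $\nabla^{j+1}F_v(w)=\sum_iv_i\sigma^{(j+1)}(w^\top x_i)x_i^{\otimes(j+1)}$. Differentiating the Hermite series gives
$$\mathbb E\|\nabla^{j+1}F_v\|^2=\sum_{k\ge j}\mu_k^2\frac{k!}{(k-j)!}\,v^\top G^{\odot(k+1)}v .$$
Hence
$$\mathbb E\|Qv\|^2=\sum_k\mu_k^2\,\pi_k(\rho)\,v^\top G^{\odot(k+1)}v,\qquad \pi_k(s)=\sum_{j=0}^k\binom kj\frac{s^{2j}}{j!}.$$

If $k\le\rho^{-2}$, then $\pi_k(\rho)\le\sum_j(j!)^{-2}\le3$.

Suppose $k>\rho^{-2}=64B^2\ell^2$, and consider the sum $\pi_k(\frac1{4B})$. For $j<\ell$, the ratio of term $j+1$ to term $j$ is $\frac{k-j}{16B^2(j+1)^2}\ge2$. So the terms with $j\ge\ell$ make up at least half of the sum, and
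$$\pi_k(\rho)\le\pi_k\big(\tfrac1{4B}\big)\le2\cdot4^{-\ell}\,\pi_k\big(\tfrac1{2B}\big).$$
By Assumption 3.2,
$$\sum_k\mu_k^2\,\pi_k\big(\tfrac1{2B}\big)=\sum_j\frac{\mathbb E(\sigma^{(j+1)})^2}{(2B)^{2j}(j!)^2}\le2 .$$
Since $0\preceq G^{\odot(k+1)}\preceq nI$, we obtain $\mathbb EQ^\top Q\preceq3H^\infty+4^{1-\ell}nI$. Finally, $4^{1-\ell}n\le\lambda_0$. ∎

For $p\le m/2$ put
$$\psi_p=m^{-1/2}\big(\sigma(Xw_{2p}(0))-\sigma(Xw_{2p-1}(0))\big),$$
so that $u(0)=\sum_p\psi_p$. The next lemma is routine concentration and is proved in Appendix A.

**Lemma 3.3.** If $m\ge Cn\ell^2/\lambda_0$, then with probability at least $1-\delta/2$:

- (a) $\frac34H^\infty\preceq H\preceq2H^\infty$ and $Q^\top Q\preceq6H^\infty$;
- (b) $\max_{r,i}|w_r(0)^\top x_i|\le C\sqrt\ell$ and $\sum_p\psi_p\psi_p^\top\preceq2H^\infty$;
- (c) $\|u(0)\|^2\le Cn\ell$.

We now show that no direction depends on a small set of neurons.

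**Lemma 3.4.** Let $\Phi$ be a vector-valued function of a standard Gaussian vector, with $\mathbb E\|\Phi\|^2=1$. Suppose its Hermite components of degree above $K$ have total $L^2$ norm at most $0.01$. Then for $M=50\cdot3^K$,
$$\mathbb E\min(\|\Phi\|,M)^2\ge0.96 .$$

*Proof.* Let $P$ be the part of degree at most $K$. Gaussian hypercontractivity states that $\|p\|_{L^4}\le3^{K/2}\|p\|_{L^2}$ for scalar polynomials of degree at most $K$ (Janson, 1997, Chapter 5). Applying it to each coordinate and using Minkowski's inequality gives $\mathbb E\|P\|^4\le9^K$. Moreover,
$$(\|\Phi\|-M)_+\le\|\Phi-P\|+\frac{\|P\|^2}{4M}.$$
The right side has $L^2$ norm at most $0.015$. So $\min(\|\Phi\|,M)$ has $L^2$ norm at least $0.985$. ∎

**Lemma 3.5.** If $m\ge C9^Kn\ell^2/\lambda_0$, then with probability at least $1-\delta$ the conclusions of Lemma 3.3 hold and
$$H(W)\succeq\tfrac12H^\infty\qquad\text{whenever}\qquad\|W-W(0)\|_F^2\le c\,9^{-K}\rho^2m .$$

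*Proof.* Let $v^\top H^\infty v=1$. The part of $\nabla F_v$ of degree above $K$ has squared norm at most $n\|v\|^2\sum_{k>K}\mu_k^2\le10^{-4}$. Define
$$Z(v)^2=\frac1m\sum_r\min\big(\|\nabla F_v(w_r(0))\|,M\big)^2 .$$
By Lemma 3.4 and the Chernoff bound, $Z(v)\ge0.95$ except with probability $\exp(-cm/M^2)$.

Take a union bound over a $\frac1{30}$-net of these $v$ in the $H^\infty$ norm, of size at most $61^n$. On the event of Lemma 3.3, $Z$ is $\sqrt2$-Lipschitz in that norm. Therefore $Z(v)\ge0.9$ for all such $v$.

For $W$ in the stated ball, let $S=\{r:\|\theta_r\|\le0.01\}$. At most $10^4c\,9^{-K}m\le0.17m/M^2$ neurons lie outside $S$. Each contributes at most $M^2/m$ to $Z(v)^2$, so
$$\sum_{r\in S}\|V(0)Q_rv\|^2\ge0.81-0.17=0.8^2 .$$
By (3) and Lemma 3.3(a),
$$\Big(\sum_{r\in S}\|V(\theta_r)Q_rv\|^2\Big)^{1/2}\ge0.8-0.02\sqrt6\ge0.75. \tag{4}$$
The other neurons contribute nonnegative terms to $v^\top H(W)v$. ∎

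By Lemma 3.3(c), $9\|e(0)\|^2/\lambda_0\le CY^2n\ell/\lambda_0$. Under the width assumption this is at most $c\,9^{-K}\rho^2m$. Lemmas 3.1 and 3.5 now give Theorem 3.1. ∎

### 3.2 Proof of Theorem 3.3

Without Lemma 3.4 we cannot discard any neurons, so we show that all of them stay near their initial values.

**Random signs.** Multiply each pair $(a_{2p-1},a_{2p})$ by an independent random sign. This amounts to exchanging two independent, identically distributed weight vectors, so it does not change the law of the network function. Condition on the magnitudes $|\xi_i|$ and on a $W(0)$ satisfying Lemma 3.3(a) and (b).

What remains is a uniform sign vector $s\in\{\pm1\}^{n+m/2}$, and
$$e(0)=y^*+\sum_js_jb_j .$$
Each $b_j$ is either $-\psi_p$ or $|\xi_i|$ times the $i$-th coordinate vector.

For a finite family $h=(h_j)$ in a Hilbert space, write
$$[h]=\sup_{\|\alpha\|\le1}\Big\|\sum_j\alpha_jh_j\Big\|=\sup_{\|p\|\le1}\Big(\sum_j\langle p,h_j\rangle^2\Big)^{1/2}.$$
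Let $\|v\|_*=\|H^{-1/2}v\|$, and let $[\cdot]_*$ be the corresponding family norm. With $\gamma=2\Gamma$, Lemma 3.3 and (3) imply
$$H\succeq\tfrac34\lambda_0I,\quad Q^\top Q\preceq16H,\quad\|Q_r\|_F^2\le\frac{Cn\ell}m,\quad\|y^*\|_*\le\gamma,\quad[b]_*\le\gamma. \tag{5}$$
The slack in these bounds is used in Section 3.3.

**A fixed point formulation.** Put $z_r(t)=Q_re(t)$ and $\Pi=V(0)^\top V(0)$. While all $\|\theta_r\|\le1/2$, the flow is equivalent to
$$\dot e=-He-Q^\top g, \tag{6}$$
$$g_r=\big(V(\theta_r)^\top V(\theta_r)-\Pi\big)z_r,\qquad\dot\theta_r=\rho^{-1}a_rV(\theta_r)z_r,\qquad\theta_r(0)=0. \tag{7}$$
Equation (6) is linear, and (7) involves one neuron at a time.

Let $T=12\ell/\lambda_0$ and $\omega(t)=t+1/n$. Let $\mathcal P$ be the Hilbert space of paths in $\mathcal T$ with norm
$$\|z\|^2=\int_0^T\omega(t)\|z(t)\|^2dt .$$
By Cauchy–Schwarz,
$$\int_0^T\|z(t)\|\,dt\le C\sqrt\ell\,\|z\|, \tag{8}$$
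and the same holds in $\mathcal P^m$. For any $e(0)$ and $g\in\mathcal P^m$, let $\mathcal L(e(0),g)\in\mathcal P^m$ be the path $Qe$, where $e$ solves (6).

The next lemma says that the linear map $\mathcal L$ is bounded, and that each neuron receives only a small part of its output.

**Lemma 3.6.** Let $A=C\sqrt\ell$ and $\kappa=C\sqrt{n\ell^3/(m\lambda_0)}$. For a finite family $z_j=\mathcal L(e_j(0),g_j)$, put $D=[e(0)]_*+[g]$. Then
$$[z]\le AD,\qquad\sum_j\|z_{j,r}\|^2\le\kappa^2D^2\quad\text{for every neuron }r .$$

*Proof.* First take one solution, with $\|e(0)\|_*+\|g\|\le1$. Since $\|H^{-1/2}Q^\top\|\le4$,
$$\tfrac12\tfrac d{dt}\|e\|_*^2\le-\|e\|^2+4\|e\|_*\|g(t)\|,\qquad\tfrac d{dt}\|e\|^2\le-e^\top He+16\|g(t)\|^2 .$$
The first inequality and (8) give $\sup_t\|e\|_*\le C\sqrt\ell$, and then $\int_0^T\|e\|^2\le C\ell$.

Multiply the second inequality by $\omega$ and integrate. Using $\|H\|\le\|Q\|_F^2\le Cn\ell$, we get for $t\le T$
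$$\omega(t)\|e(t)\|^2+\int_0^t\omega\,e^\top He\le\frac{\|e(0)\|^2}n+\int_0^T\|e\|^2+16\le C\ell. \tag{9}$$

Now apply (9) to linear combinations of the family. The integral term gives $[z]\le AD$. The pointwise term shows that the matrix $E(t)$ with columns $e_j(t)$ satisfies $\omega(t)\|E(t)\|^2\le C\ell D^2$. Hence
$$\sum_j\|z_{j,r}\|^2=\int_0^T\omega\,\|Q_rE\|_F^2\le C\ell D^2\,T\,\|Q_r\|_F^2\le\kappa^2D^2 .\qquad∎$$

We next cut off the nonlinear part, so that it is defined everywhere. The proof is an application of the implicit function theorem and is given in Appendix A.

**Lemma 3.7.** Let $\Lambda=CB\ell^{3/2}$ and $0<\beta\le1/(2\Lambda)$. There is a $C^2$ map $\mathcal G:\mathcal P\to\mathcal P$ satisfying, at every point,
$$\|\mathcal G\|\le\Lambda\beta^2,\qquad\|\mathcal G'\|\le\Lambda\beta,\qquad\|\mathcal G''\|\le\Lambda .$$
If $\|z_r\|\le\beta$, then the solution of (7) satisfies $\sup_t\|\theta_r(t)\|\le\Lambda\beta$ and $g_r=a_r\mathcal G(a_rz_r)$.

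Choose $\beta=7\kappa\gamma\sqrt\ell$ and put $\varepsilon=\Lambda\beta$. The width assumption gives
$$\varepsilon A\le CB\Gamma\ell^4\sqrt{\frac n{m\lambda_0}}\le10^{-3}. \tag{10}$$
For every sign vector $s$, the contraction principle gives a unique solution of
$$z=\mathcal L(e(0),g),\qquad g_r=a_r\mathcal G(a_rz_r). \tag{11}$$
If $\max_r\|z_r\|\le\beta$, this solution is the gradient flow on $[0,T]$.

Let $\Delta_j$ denote the change in a quantity when $s_j$ is flipped. The next lemma is the main step. It bounds the whole family of flips by the same order as a single flip.

**Lemma 3.8.** For every $s$ and every neuron $r$,
$$[\Delta g]\le9\varepsilon A\gamma,\qquad\sum_j\|\Delta_jz_r\|^2\le9\kappa^2\gamma^2 .$$

*Proof.* Write
$$\Delta_jg_r=\mathcal G'(a_rz_r)\Delta_jz_r+R_{j,r}+S_{j,r}.$$
Here $R_{j,r}$ is the Taylor remainder with $a_r$ held fixed, so $\|R_{j,r}\|\le\Lambda\|\Delta_jz_r\|^2$. The term $S_{j,r}$ accounts for the change of $a_r$.

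The term $S_{j,r}$ vanishes unless $s_j$ is the sign of the pair containing $r$, and its norm is at most $2\varepsilon\beta$. The vectors $S_j$ therefore have disjoint supports, and $[S]\le3\varepsilon$.

Applying Lemma 3.6 to a single flip gives
$$\|\Delta_jz\|\le A\big(2\gamma+\varepsilon\|\Delta_jz\|+3\varepsilon\big),$$
so $\|\Delta_jz\|\le3A\gamma$.

Now apply Lemma 3.6 to the family of all flips, with $D=[\Delta e(0)]_*+[\Delta g]$. The linear terms use the same operator for every $j$, so their family norm is at most $\varepsilon AD$. For the remainders, let $p\in\mathcal P^m$ be a unit vector. Cauchy–Schwarz in $r$ gives
$$\begin{aligned}
\sum_j\langle p,R_j\rangle^2&\le\Lambda^2\sum_j\Big(\sum_r\|p_r\|\,\|\Delta_jz_r\|^2\Big)^2\\
&\le\Lambda^2\max_j\|\Delta_jz\|^2\,\sum_r\|p_r\|^2\sum_j\|\Delta_jz_r\|^2\\
&\le(3\Lambda A\gamma\kappa D)^2 .
\end{aligned}$$
Since $3\kappa\gamma\le\beta$, we have $[R]\le\varepsilon AD$. Thus
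$$[\Delta g]\le2\varepsilon AD+3\varepsilon,\qquad D\le2\gamma+[\Delta g].$$
By (10), $D\le3\gamma$. The first claim follows from the last display, and the second from Lemma 3.6. ∎

**Concentration.** We use two facts about a function $Z$ of uniform signs with $\sum_j\|\Delta_jZ\|^2\le v$ everywhere (Boucheron et al., 2013, Theorems 3.1 and 5.3).

- If $Z$ is Hilbert-valued, then $\mathbb E\|Z-\mathbb EZ\|^2\le v/4$. This is the Efron–Stein inequality summed over coordinates.
- If $Z$ is real, then $\mathbb P(Z>\mathbb EZ+t)\le\exp(-t^2/v)$.

To bound the means, let $(z^\circ,g^\circ)$ solve (11) with $y^*$ replaced by $0$. Replacing $s$ by $-s$ then negates both $e(0)$ and $a$. By uniqueness, $(z^\circ,g^\circ)$ is odd in $s$, so it has mean zero.

Lemma 3.6 gives $\|g-g^\circ\|\le\varepsilon A(\gamma+\|g-g^\circ\|)$ and $\|z_r-z_r^\circ\|\le\kappa(\gamma+\|g-g^\circ\|)$. Therefore
$$\|\mathbb Eg\|\le2\varepsilon A\gamma,\qquad\|\mathbb Ez_r\|\le2\kappa\gamma. \tag{12}$$
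Lemma 3.8 and the first fact give $\mathbb E\|z_r\|\le4\kappa\gamma$. By the second fact, except with probability $m\exp(-\ell)\le\delta/20$,
$$\max_r\|z_r\|\le4\kappa\gamma+3\kappa\gamma\sqrt\ell\le\beta .$$
On this event (11) is the gradient flow, and $\|\theta_r(t)\|\le10^{-3}$ for all $r$ and all $t\le T$.

**Convergence.** If all $\|\theta_r\|\le0.01$, then (3) and (5) give
$$H(W)\succeq0.92^2H\succeq\tfrac{\lambda_0}2I .$$
This proves (1) on $[0,T]$.

Intersect with the event of Lemma 3.3(c). On it, $\|e(0)\|\le C\Gamma\sqrt{n\ell}\le\sqrt m/B$. Hence
$$\frac{3\|e(T)\|}{\sqrt{\lambda_0}}\le3\sqrt{\frac m{\lambda_0}}\exp(-3\ell)\le\frac1m\le\frac\rho{200}. \tag{13}$$
Lemma 3.1 with $t_0=T$ extends (1) to all times.

**The test point.** Define $\phi_r\in\mathcal T$ as we defined $Q_rv$, with $\sigma(w^\top x)$ in place of $F_v(w)$. Then $\|\phi\|^2\le2$, and
$$\tfrac d{dt}f(W,a,x)=\langle\phi,\Pi z(t)+g(t)\rangle,$$
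where $\Pi$ acts on each neuron separately. The linearized model obeys the same equations with $g=0$. At time $T$ the two predictions therefore differ by
$$\int_0^T\big\langle\phi,\ \Pi\mathcal L(0,g)(t)+g(t)\big\rangle\,dt .$$
By (8) and Lemma 3.6, this is a linear functional of $g$ with norm at most $C\ell$, and the functional does not depend on $s$.

By Lemma 3.8, (12) and the second fact, its absolute value is at most $C\ell^{3/2}\varepsilon A\gamma$, except with probability $2\exp(-\ell)$. By (13) and its analogue for the linearized flow, each prediction changes by at most $1/m$ after time $T$. Together with (10), this proves (2). ∎

### 3.3 Jointly Training Both Layers

**Theorem 3.5.** Suppose also that $|\sigma(0)|\le1$. Then the convergence bounds of Theorems 3.1–3.3 hold for gradient flow on $(W,a)$, under the same width conditions.

*Proof.* Write $a_r(t)=a_r(0)(1+\tau_r(t))$. The Gram matrix now has quadratic form
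$$\frac1m\sum_r\Big((1+\tau_r)^2\|\nabla F_v(w_r)\|^2+F_v(w_r)^2\Big).$$
For Theorems 3.1 and 3.2, drop the second term and include $\tau_r$ in the displacement of neuron $r$. The retained neurons then have $|\tau_r|\le0.01$. The bound (4) loses a factor $0.99$, and $(0.99\cdot0.75)^2>1/2$. In Theorem 3.2 only the constants change.

For Theorem 3.3, define $\tilde Q_r$ from the function $(1+\tau)F_v(w)$ of $d+1$ variables. At $\tau=0$, its derivative of order $j+1$ has squared norm $\|\nabla^{j+1}F_v\|^2+(j+1)\|\nabla^jF_v\|^2$. Consequently
$$\|\tilde Q_rv\|^2\le2\|Q_rv\|^2+F_v(w_r(0))^2/m .$$
The new initial Gram matrix $\tilde H$ dominates $H$. By Lemma 3.3(a) and (b), the bounds (5) hold for $\tilde Q$ and $\tilde H$. The convergence proof in Section 3.2 uses only (5), the first two relations in (3), and Lemma 3.3(c), so it applies unchanged. ∎

## 4 Discrete Time Analysis

The same widths suffice for gradient descent with a constant step size. The step size does not depend on $\lambda_0$.

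**Theorem 4.1 (Gradient Descent).** Train the first layer with $0<\eta\le1/(2n)$. Then Theorems 3.1–3.3 remain true when each bound of the form $\|e(t)\|^2\le\exp(-\lambda t)\|e(0)\|^2$ is replaced by
$$\|e(k)\|^2\le\Big(1-\frac{\eta\lambda}2\Big)^k\|e(0)\|^2 .$$
The bound (2) holds as stated.

### 4.1 Proof of Theorem 4.1

In all three settings, the bound on $u(0)$ and the width assumption give $B\|e(0)\|\le\sqrt m$. The following lemma replaces Lemma 3.1.

**Lemma 4.1.** Suppose $B\|e(k)\|\le\sqrt m$ and $H(W(k))\succeq\frac\lambda2I$. Put $U=W(k+1)-W(k)$. Then
$$\|e(k+1)\|^2\le\Big(1-\frac{\eta\lambda}2\Big)\|e(k)\|^2,\qquad\|U\|_F\le\sqrt{\frac8\lambda}\,\big(\|e(k)\|-\|e(k+1)\|\big).$$

*Proof.* Each prediction changes by at most $\|U\|_F$. It differs from its first order expansion by at most $B\|U\|_F^2/(2\sqrt m)$. Therefore
$$\begin{aligned}
\|e(k+1)\|^2&\le\|e(k)\|^2-\Big(\frac2\eta-n-B\sqrt{\frac nm}\,\|e(k)\|\Big)\|U\|_F^2\\
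&\le\|e(k)\|^2-\frac{\|U\|_F^2}\eta .
\end{aligned}$$
Both claims follow from $\|U\|_F\ge\eta\sqrt{\lambda/2}\,\|e(k)\|$. ∎

The second bound telescopes, and $\sqrt8<3$. By induction, Lemma 3.1 holds for gradient descent with the discrete rate. This proves the discrete versions of Theorems 3.1 and 3.2.

For Theorem 3.3, let $k_T=\lceil T/\eta\rceil$. Take $\mathcal P$ to be the space of sequences with norm
$$\|z\|^2=\eta\sum_{k<k_T}\omega(k\eta)\|z(k)\|^2 .$$
Inequality (8) holds with $\eta\sum$ in place of the integral. Let $\bar V_r(k)$ be the average of $V$ over the segment from $\theta_r(k)$ to $\theta_r(k+1)$. Equations (6) and (7) become the exact identities
$$e(k+1)=(I-\eta H)e(k)-\eta Q^\top g(k),$$
$$g_r(k)=\big(\bar V_r(k)^\top V(\theta_r(k))-\Pi\big)z_r(k),$$
$$\theta_r(k+1)=\theta_r(k)+\eta\rho^{-1}a_rV(\theta_r(k))z_r(k).$$
Appendix B verifies Lemmas 3.6 and 3.7 for this system. Lemma 3.8 and the concentration argument use only those two lemmas. So with the same probability, $\|\theta_r(k)\|\le10^{-3}$ for all $r$ and all $k\le k_T$.

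Lemma 4.1 gives the rate up to $k_T$. In particular $\|e(k_T)\|\le\exp(-3\ell)\|e(0)\|$, so (13) holds and the discrete form of Lemma 3.1 covers all later iterations. The proof of (2) is the same, with sums in place of integrals. ∎

## 5 Conclusion and Discussion

For smooth two-layer networks on well-conditioned inputs, the worst-case width that gradient descent needs is $n^{1+o(1)}$. This matches the width needed for an interpolating network to exist. Three questions remain.

First, the conjecture recorded by Song and Yang concerns ReLU, and our proofs do not reach it. Lemma 3.2 uses analyticity, and the width in Theorem 3.3 grows like $B^2$ as the activation approaches ReLU.

Second, for softplus with worst-case labels, our nearly linear bound is in terms of $\lambda_q$. In terms of $\lambda_0$ alone, Theorem 3.3 gives only $\tilde O(n^2/\lambda_0^2)$ for such labels.

Third, Theorem 3.4 uses inputs of dimension about $n^\epsilon$. For isotropic inputs in high dimension one may hope for the width $n/d$ that Du et al. mention in connection with Soudry and Carmon (2016). At that width the weight vectors must move much farther than $1/B$, so the expansion (3) no longer applies.

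## A Technical Proofs for Section 3

**Proof of Lemma 3.3.** Each $w_r(0)^\top x_i$ and each $u_i(0)$ is a centered 1-Lipschitz function of $W(0)$. Gaussian concentration gives (c) and the first part of (b).

For the rest we use the matrix Chernoff bound (Tropp, 2012). Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $\alpha\in[0,1]$.

- If $\mathbb ES\preceq\mu I$, then $S\preceq(1+\alpha)\mu I$ except with probability $n\exp(-\alpha^2\mu/(3R))$.
- If $\mathbb ES\succeq\mu I$, then $S\succeq(1-\alpha)\mu I$ except with the same probability.

Conjugate all matrices by $(H^\infty)^{-1/2}$. By (3), the summands of $H$ and of $Q^\top Q$ then have norm at most $2n/(m\lambda_0)$. Since $\mathbb EH=H^\infty$, Lemma 3.2 gives (a).

The Gaussian Poincaré inequality gives
$$\mathbb E\sum_p(v^\top\psi_p)^2=\operatorname{Var}F_v(w)\le\mathbb E\|\nabla F_v(w)\|^2=v^\top H^\infty v .$$
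Apply the matrix Chernoff bound to the matrices $\psi_p\psi_p^\top\mathbb 1\{\|\psi_p\|^2\le Cn\ell/m\}$. All the indicators equal one when the first part of (b) holds, which completes (b). ∎

**Proof of Lemma 3.7.** Replacing $z_r$ by $a_rz_r$, we may assume $a_r=1$. Put $\Lambda_0=B\ell^{3/2}$. By (8), the map $z\mapsto\zeta=z/\rho$ from $\mathcal P$ to $L^1$ has norm at most $C\Lambda_0$.

On $\|\theta\|\le1/2$, the $p$-th derivative of $\theta^{\otimes j}$ has multilinear operator norm at most $j^p2^{p-j}$. So $V$ and its first three derivatives are bounded by absolute constants. Consider
$$\mathcal I(\theta,\zeta)(t)=\int_0^tV(\theta)\zeta$$
on continuous paths with $\|\theta\|_\infty<1/2$ and $\|\zeta\|_{L^1}<1$. This map is $C^2$, its first two derivatives are bounded by $C$, and
$$\|\mathcal I\|+\|\partial_\theta\mathcal I\|\le C\|\zeta\|_{L^1}.$$
For $\|\zeta\|_{L^1}\le c$ it is a $\frac12$-contraction of the ball $\|\theta\|_\infty\le1/4$. By the implicit function theorem, its fixed point is $C^2$ in $\zeta$, with first two derivatives bounded by $C$.

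Thus for $\|z\|\le c/\Lambda_0$ we have $\|\theta\|_\infty\le C\Lambda_0\|z\|$. The multiplier $N[z]=V(\theta)^\top V(\theta)-\Pi$ vanishes at $z=0$. In the supremum norm, its $p$-th derivative is at most $C\Lambda_0^p$ for $p=1,2$. Hence $\mathcal G_0(z)=N[z]z$ satisfies
$$\|\mathcal G_0(z)\|\le C\Lambda_0\|z\|^2,\qquad\|\mathcal G_0'(z)\|\le C\Lambda_0\|z\|,\qquad\|\mathcal G_0''(z)\|\le C\Lambda_0 .$$
Take $\mathcal G(z)=\chi(\|z\|^2/\beta^2)\,\mathcal G_0(z)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The product rule gives the claimed bounds. ∎

**Proof of Theorem 3.2.** In this proof, constants may depend on $\sigma,q,\epsilon$. We apply the argument of Section 3.1 to Gaussians of small variance. Put
$$N=\frac n{\lambda_q},\qquad K=\Big\lceil q+1+\frac{2q+2}\epsilon\Big\rceil,\qquad\varsigma=c_0N^{-\epsilon/(2q+2)},$$
where $c_0$ is a small constant. Then $n\varsigma^{2K}\le c_0^2\lambda_q\varsigma^{2q}$.

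Write $w=\bar w+\varsigma\zeta$, with $\bar w\sim N(0,(1-\varsigma^2)I)$ and $\zeta\sim N(0,I)$ independent. Fix a unit vector $v$. Given $\bar w$, let $p_k$ be the squared $L^2$ norm of the degree $k$ Hermite component of $\zeta\mapsto\nabla F_v(w)$, and put $h^2=\sum_kp_k$. For every $j$,
$$\sum_{k\ge j}\frac{k!}{(k-j)!}\,p_k=\varsigma^{2j}\,\mathbb E_\zeta\|\nabla^{j+1}F_v(w)\|^2\le n(j!)^2(\varsigma B)^{2j}. \tag{14}$$
Also,
$$(q-1)!\,p_{q-1}=\varsigma^{2q-2}\|\mathbb E_\zeta\nabla^qF_v(w)\|^2\ge\varsigma^{2q-2}\lambda_q\sum_iv_i^2\big(\mathbb E_\zeta\sigma^{(q)}(w^\top x_i)\big)^2 .$$
The last sum is bounded by a constant. Since $\sigma'$ is bounded and non-constant, $\sigma^{(q)}\not\equiv0$. So the expectation of the sum is bounded below, uniformly for small $\varsigma$. With probability at least $c$ over $\bar w$, therefore,
$$h^2\ge\lambda':=c\lambda_q\varsigma^{2q},$$
where $c$ does not depend on $c_0$.

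Condition on such a $\bar w$. For small $c_0$, the right side of (14) at $j=K$ is at most $10^{-4}h^2$. This has two consequences.

First, Lemma 3.4 applies to $\nabla F_v/h$. It shows that $\|\nabla F_v(w)\|\ge h/2$ with probability at least $0.7/M^2$.

Second, the left side of (14) is at most $(K!+1)h^2$ for every $j\le K$. Using the right side of (14) for $j>K$, we obtain
$$\mathbb E_\zeta\sum_{j\ge0}\frac{\varsigma^{2j}}{(j!)^2}\|\nabla^{j+1}F_v(w)\|^2\le Ch^2 .$$

Apply Markov's inequality to this sum, and then Taylor's theorem as in (3), with $\varsigma$ in place of $\rho$. We find constants $p_*,\vartheta\in(0,0.01)$ such that, with probability at least $p_*$ over $w$,
$$\|\nabla F_v(w')\|\ge\sqrt{\lambda'}/4\qquad\text{whenever }\|w'-w\|\le\vartheta\varsigma .$$
At least $p_*m/2$ of the neurons have this property, except with probability $\exp(-p_*m/8)$.

Take a union bound over a net of unit vectors $v$ with resolution $\sqrt{\lambda'/n}/8$. The net has size at most $\exp(Cn\ln(2N))$. Since $\|\nabla F_v-\nabla F_{v'}\|\le\sqrt n\|v-v'\|$ everywhere, the property extends to all unit $v$, with lower bound $\sqrt{\lambda'}/8$.

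If $\|W-W(0)\|_F^2\le p_*\vartheta^2\varsigma^2m/4$, then at most $p_*m/4$ neurons have moved farther than $\vartheta\varsigma$. Hence $H(W)\succeq(p_*\lambda'/256)I$ on this ball.

Finally, Gaussian concentration gives $\|e(0)\|^2\le CY^2n\ln(2n/\delta)$ with probability at least $1-\delta/2$. Lemma 3.1 therefore applies once
$$m\ge CY^2N\varsigma^{-2q-2}\ln(2n/\delta),$$
which is the stated width. The rate is at least $c\lambda_qN^{-\epsilon}$. ∎

**Proof of Theorem 3.4.** Let $d=\lfloor n^\epsilon\rfloor-2$. For large $n$, independent uniform unit vectors in $\mathbb R^d$ satisfy, with positive probability,
$$|x_i^\top x_j|\le C\sqrt{\ln(n)/d}\le n^{-\epsilon/3}\qquad(i\ne j).$$
Fix $k\ge6/\epsilon$ with $\mu_k\ne0$. By Gershgorin's theorem, $G^{\odot(k+1)}\succeq I/2$, so $\lambda_0\ge\mu_k^2/2$.

A network of width $m\le n^{1-\epsilon}$ has $m(d+1)<n$ parameters. Its prediction vector is a smooth function of them, so the set of attainable prediction vectors has measure zero in $\mathbb R^n$. ∎

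## B Technical Proofs for Section 4

**Lemma 3.6 in discrete time.** Normalize so that $\|e(0)\|_*+\|g\|\le1$. Since $\|H\|\le n$, we have $\eta\|H\|\le1/2$. Therefore
$$\|(I-\eta H)e\|_*^2\le\|e\|_*^2-\eta\|e\|^2,$$
$$\|e(k+1)\|_*\le\|(I-\eta H)e(k)\|_*+4\eta\|g(k)\| .$$
With (8), these give $\sup_k\|e(k)\|_*\le C\sqrt\ell$. Squaring the second inequality and summing gives $\eta\sum_{k<k_T}\|e(k)\|^2\le C\ell$.

Put $h_k=\|H^{1/2}e(k)\|$. Expanding the square and using $Q^\top Q\preceq16H$,
$$\begin{aligned}
\|e(k+1)\|^2&\le\|e(k)\|^2-\tfrac32\eta h_k^2+8\eta h_k\|g(k)\|+8\eta\|g(k)\|^2\\
&\le\|e(k)\|^2-\eta h_k^2+40\eta\|g(k)\|^2 .
\end{aligned}$$
Multiply by $\omega((k+1)\eta)=\omega(k\eta)+\eta\le2\omega(k\eta)$ and sum. For every $k\le k_T$ we get
$$\omega(k\eta)\|e(k)\|^2+\eta\sum_{j<k}\omega(j\eta)h_j^2\le C\ell .$$
This is the discrete form of (9), and the rest of the proof is unchanged. ∎

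**Lemma 3.7 in discrete time.** Use the map
$$\mathcal I(\theta,\zeta)(k)=\eta\sum_{j<k}V(\theta(j))\zeta(j),$$
with $\eta\sum_j\|\zeta(j)\|$ as the $L^1$ norm. It satisfies the same bounds as before.

The new multiplier $\bar V(k)^\top V(\theta(k))-\Pi$ is a smooth function of $(\theta(k),\theta(k+1))$. It vanishes at the origin, and its first three derivatives are bounded by absolute constants. These are the only properties of the multiplier used in Appendix A. ∎
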